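# Nearly Linear Horizon Lower Bounds for Label-Invariant Policy Optimization and Monotone Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration solves a Markov decision process (MDP) of horizon $H$ in $H$ iterations. We ask whether more work per iteration can substantially reduce this number. Our main result concerns *label-invariant* algorithms, which ignore the names of states and actions but may single some out by sampling. They get the model, exact arithmetic and unlimited processors, with any fixed polynomial bound on the number of indices aggregated or sampled per round. On two-action MDPs of polynomial size, they need $\Omega(H/\log^2H)$ parallel rounds to obtain more than a $1/H$ fraction of the optimal return. Hence tabular trust region, natural gradient, Newton and interior point methods, with symmetric initialization and tie-breaking, need $\Omega(H/\log^3H)$ iterations. We also prove a depth bound of $\Omega(H/\log^2H)$ for monotone circuits that approximate the optimal value. These circuits may use labels, and the MDPs have quasipolynomial size. Both bounds are unconditional and tight up to logarithmic factors. For unrestricted circuits of quasipolynomial size, known interactive proofs imply that saving a power of $H$ is equivalent to saving a power of the depth in every Boolean circuit.

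## 1 Introduction

Methods for improving a policy can be grouped by what they compute before taking a step: (1) first-order methods, which optimize a local surrogate built from the advantage function; (2) higher-order methods, which add curvature or further terms of a perturbation series (Furmston et al., 2016; Tang et al., 2020), and which include interior point methods for the linear program of an MDP; and (3) divide-and-conquer methods, which join solutions of short problems into solutions of long ones (Park et al., 2025).

Schulman et al. (2015) unified the first group. They showed that policy iteration, policy gradients and trust region policy optimization (TRPO) optimize the same surrogate under different constraints. Their aim was to make each update large, so that few updates are needed. This leaves a basic question open: how much can *any* update accomplish? Work within an update can be spread over many machines, but the updates themselves must be made in order.

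There is reason to hope for far fewer than $H$ updates. Repeated squaring evaluates a fixed policy in $O(\log H)$ matrix products. The same method, with maximum in place of summation, solves deterministic MDPs. General MDPs are P-complete (Papadimitriou and Tsitsiklis, 1987), but that reduction relies on exponentially small differences in value, and it gives no unconditional bound.

In this article, we first prove that a label-invariant algorithm can need nearly $H$ rounds to obtain any constant fraction of the optimal return. The algorithm may invert matrices, compute derivatives of every order, sample batches of trajectories, and search exhaustively over changes to the policy at polynomially many states. We then consider algorithms that use labels. We prove a nearly linear bound for monotone circuits on MDPs of quasipolynomial size, and show what a faster unrestricted algorithm would entail.

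## 2 Preliminaries

Consider a finite MDP with transition probabilities $P$, rewards $r(s)\in[0,1]$, initial distribution $\rho_0$ and discount $\gamma\in(0,1)$. The return of a policy is $\eta(\pi)=\mathbb E\sum_t\gamma^tr(s_t)$, and $\eta^*=\max_\pi\eta(\pi)$. We write $V_\pi$, $Q_\pi$ and $A_\pi$ for the value, action-value and advantage functions, and $\rho_\pi$ for the discounted visitation frequencies. The MDP *has horizon $H$* if every trajectory reaches an absorbing state within $H$ steps. The TRPO update solves

$$
\max_{\tilde\pi}\ \sum_s\rho_\pi(s)\sum_a\tilde\pi(a|s)A_\pi(s,a)
\quad\text{subject to}\quad
(1-\gamma)\sum_s\rho_\pi(s)D_{\rm KL}\big(\pi(\cdot|s)\,\|\,\tilde\pi(\cdot|s)\big)\le\delta. \tag{1}
$$

Nothing in (1) depends on how states and actions are numbered. We now define a broad class of computations with this property.

An *item* is a state or a state-action pair. Let $X$ be the set of items and $N=|X|$. An *array* is a function on $X^j$, for any $j\ge0$, with values in any set. The input arrays are:

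- equality of two items, and the indicator of being a state;
- the relation between a pair and its state;
- $P$, $r$ and $\rho_0$, extended by zero.

The *view* of a tuple of items lists the values of all available arrays on all tuples formed from its entries, indexed by the positions used.

**Definition 1.** A *label-invariant algorithm of arity $k$* starts with the input arrays and proceeds in rounds of two kinds.

- A computing round creates any number of arrays of the form
$$
F(x)=\Phi\big(\{\!\{\operatorname{view}(x,y):y\in X^i\}\!\}\big),\qquad 0\le i\le k. \tag{2}
$$
Here $x$ is a tuple of any length, the braces denote a multiset, and $\Phi$ is an arbitrary function.
- A sampling round takes an available array that is a probability distribution on $X^i$, with $i\le k$. It draws a tuple and creates the indicator array of each entry.

The functions $\Phi$ may depend on $\gamma$, on $N$, and on random numbers independent of the MDP. The output is an array on state-action pairs that defines a policy $\hat\pi$.

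Sums, maxima and matrix products are instances of (2). Scalars are arrays with $j=0$, so adaptive step sizes and branching are allowed. Drawing a batch of trajectories takes two rounds: one forms its probability array, and one samples from it. This covers the *single path* and *vine* schemes of Schulman et al., with independent rollouts and at most $k$ items per batch. Any computation on the sampled data can then be placed inside $\Phi$.

Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Lower Bound for Label-Invariant Algorithms

Our principal result is the following.

**Theorem 1.** *For all integers $H\ge C$ and $k\ge1$, there is an MDP of horizon $H$, with $N\le kH^C$, at most two actions per state and rewards in $\{0,1\}$, that has the following property. For every $\gamma$, the optimal return satisfies $\eta^*\ge\gamma^H/(1-\gamma)$, and every label-invariant algorithm of arity $k$ that uses*
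$$
1\le R\le\frac{cH}{\log H\,\log(kH)}
$$
*rounds satisfies $\mathbb E\,\eta(\hat\pi)\le\eta^*/H$.*

The proof is in Appendices A and B. In the MDP, the agent carries an element of a finite field through a layered graph, and is rewarded if it arrives carrying zero. At each vertex it chooses an affine function that agrees with its current element at a designated point. The environment then evaluates that function at a random point. Zero can always be kept, whereas a nonzero element almost never becomes zero.

To make these two situations look alike, we add an affine function to the agent's choices at each vertex that the algorithm inspects. These functions must agree across edges and vanish in the last layer. In a sparse random graph, each round of inspection forces the nonzero functions only logarithmically many layers forward.

The theorem is nearly tight in two respects. Value iteration has arity one and solves these MDPs in $O(H)$ rounds. Also, the arity in the theorem is within a factor $H^C$ of $N$, and arity $N$ would allow a search over all deterministic policies in $O(\log N)$ rounds.

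For discounted problems, take $H=\lfloor\log(1/2\epsilon)/\log(1/\gamma)\rfloor$. Whenever this is at least $C$, the expected error exceeds $\epsilon/(1-\gamma)$. Thus the familiar count of $(1-\gamma)^{-1}\log(1/\epsilon)$ rounds is necessary, up to the logarithms in the theorem.

## 4 Consequences for Trust Region and Higher-Order Methods

To apply Theorem 1, we count the rounds needed for one iteration of a method.

**Proposition 1.** *Each of the following takes $O(\log N)$ rounds of arity one, and any number of them can run in parallel.*

1. *Multiplying, inverting or pseudo-inverting available matrices indexed by items, or applying any function to the spectrum of a symmetric one.*
2. *Computing $V_\pi$, $Q_\pi$, $\rho_\pi$, and the partial derivatives of $\eta$ of every order with respect to the action probabilities.*
3. *Updating the policy by any rule that commutes with renaming and depends only on scalars, on available arrays indexed by a single item, and on which pairs belong to which state.*

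The third operation includes the solution of (1), taking the maximizer of least Euclidean norm. It also includes conservative policy iteration (Kakade and Langford, 2002), mirror descent with a symmetric mirror map, and versions of these with momentum. The first two supply natural gradient and Newton directions. A line search can evaluate all its trial points in parallel. With arity $k$, one can also evaluate every way of prescribing the actions at $k$ states and then sample a best one.

**Corollary 1.** *Fix a polynomial $k(H)$. Consider any method that starts from the uniform policy and performs, per iteration, a bounded number of consecutive operations from Proposition 1 or rounds of arity $k(H)$. On the MDP of Theorem 1, it needs $\Omega(H/\log^3H)$ iterations to reach expected return $\eta^*/2$.*

Policy iteration needs at most $H$ iterations, so it is optimal in this class up to logarithmic factors.

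The theorem also applies to linear programming. Take $k=1$ and $\gamma=1-1/H$. The linear program over visitation frequencies then has coefficients of $O(\log N)$ bits, and one round converts any feasible point into a policy with the same return. Hence every label-invariant method of arity one with $\operatorname{polylog}N$ rounds per iteration needs $N^{\Omega(1)}$ iterations to find a feasible point with half the optimal objective. This holds whether or not the method follows a central path.

The obstruction persists when a good policy lies inside the very first trust region.

**Corollary 2.** *Let $H\ge C$, $k\ge1$, $0<\delta\le1$ and $\delta H\ge C\log H$. There is an MDP of horizon $H$, with $N\le kH^C$ and at most two actions per state, in which some policy $\pi$ satisfies*
$$
\max_sD_{\rm KL}\big(\mathrm{uniform}\,\|\,\pi(\cdot|s)\big)\le\delta,\qquad \eta(\pi)\ge\eta^*/2>0.
$$
*Yet every label-invariant algorithm of arity $k$ with $1\le R\le c\delta H/(\log^2H\,\log(kH))$ rounds has $\mathbb E\,\eta(\hat\pi)\le\eta^*/4$.*

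## 5 Algorithms That Use Labels

Theorem 1 does not cover an algorithm that breaks ties by the numbering of actions, or that initializes all states independently at random. This section gives two results that make no symmetry assumption. In both, the MDP has two absorbing states, a goal and a trap. Its *value* is the largest achievable probability of reaching the goal.

### 5.1 Monotone Dynamic Programming

The value is a nondecreasing function of the entries $P(s'|s,a)$ with $s'\ne\text{trap}$. A *monotone circuit* takes these entries and real constants as inputs. Each gate computes an arbitrary nondecreasing function of two reals.

Such circuits include every fixed recursion built from maxima, minima, sums and products of nonnegative quantities. Value iteration has depth $O(H\log N)$. For deterministic MDPs, repeated squaring has depth $O(\log H\log N)$.

**Theorem 2.** *For every $H\ge C$, there is a state set of size $2^{O(\log^2H)}$, with two actions, that has the following property. Any monotone circuit that approximates the value within $1/3$, on all MDPs of horizon $H$ with these states and actions, has depth at least $cH/\log^2H$.*

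Hence no monotone recursion extends the speedup of repeated squaring to general random transitions, even at constant accuracy.

### 5.2 Unrestricted Circuits

Consider MDPs with $N$ items, at most two actions per state, horizon $H\le N$ and dyadic probabilities of $O(\log N)$ bits. The *gap problem* is to distinguish value $1$ from value at most $1/2$. The circuits below are Boolean and nonuniform, with fan-in two and one output. The next statement is a consequence of the protocol of Goldwasser et al. (2015).

**Proposition 2.** *For each fixed $\theta\in(0,1)$, the following are equivalent.*

1. *The gap problem has circuits of size $2^{\operatorname{polylog}N}$ and depth $H^\theta\operatorname{polylog}N$.*
2. *Every circuit of size $S$ and depth $D$ has an equivalent circuit of size $2^{\operatorname{polylog}S}$ and depth $D^\theta\operatorname{polylog}S$.*

Applying the second statement a constant number of times would give every polynomial-time computation circuits of quasipolynomial size and depth $n^\epsilon$, for any $\epsilon>0$. Refuting it would be a major circuit lower bound. This explains why our unconditional results restrict the algorithm.

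## 6 Connections with Prior Work

Earlier iteration lower bounds restrict the form of the update. Goyal and Grand-Clément (2023) treat first-order variants of value iteration. Johnson et al. (2023) show that the rate $\gamma$ is optimal for policy mirror descent from a suitably chosen initial policy. Barua and Khodadadian (2026) treat natural policy gradient with a constant step, and Shihab (2026) treats distributed algorithms that communicate only locally. Theorem 1 permits global operations, such as matrix inversion, and arbitrary invariant update rules. The price is logarithmic factors and a larger MDP.

Lower bounds for interior point methods, such as those of Todd and Ye (1996) and Allamigeon et al. (2022), rely on the geometry of particular families of methods. So does a recent exponential bound for MDPs with discount very close to one (arXiv:2612.34243). Ours relies on symmetry, and holds with small coefficients at constant accuracy.

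Definition 1 is a form of counting logic in which $k$ variables can be quantified at once. The proof of Theorem 1 uses the bijective games of Hella (1996) and the local twisting of Cai et al. (1992). Lower bounds on quantifier depth go back to Immerman (1981), Fürer (2001), and Berkholz and Nordström (2016). Atserias and Dawar (2019) prove inapproximability in counting logic for constraint satisfaction problems. MDPs differ from those problems because linear programs can be solved without breaking symmetry (Anderson et al., 2015), so only the number of rounds is at issue.

Our closure argument follows standard ones for sparse random structures (Shelah and Spencer, 1988) and pairwise independent constraints (Benabbas et al., 2012). Theorem 2 uses the method of Karchmer and Wigderson (1990) and Raz and McKenzie (1999). What we add is a constraint system that resists these games for nearly as many rounds as it has layers, yet whose inconsistency is exposed by a single random trajectory. The second property gives a value gap close to one.

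Preserving a false claim by evaluating a polynomial at a random point is the idea of Lund et al. (1992). Space-bounded public-coin proof systems are MDPs, and Fortnow and Lund (1993) and Goldwasser et al. (2015) showed that they can verify deep computations. Proposition 2 restates that fact with attention to the horizon. We claim no new technique for it.

## 7 Discussion

We showed that a label-invariant policy optimizer can require nearly as many rounds as the horizon, even with exact derivatives of every order and large batches. The same holds for the depth of monotone dynamic programs, on MDPs of quasipolynomial size. In the worst case, the sequential cost of tabular TRPO and policy iteration therefore cannot be blamed on their first-order surrogate. It comes from the alternation of choices with random transitions, each of which can be parallelized on its own.

These are bounds on rounds and depth, and they do not bound total work. The polynomial in Theorem 1 has large degree, and the theorem does not apply to policies supplied with features that distinguish the relevant states. A natural next question is which structure removes the obstruction. In particular, we do not know the round complexity when the initial distribution covers an optimal policy within a constant factor.

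## A A Locally Consistent Constraint System

Both lower bounds use the construction in this section. Informally, we place an affine function at each vertex of a layered graph and require agreement across edges. An affine function can meet any two constraints, and small subgraphs have average degree below three. Partial assignments can therefore be extended, and we show that this can be done in logarithmically many stages.

Fix integers $L\ge2$, $\kappa\ge1$ and $\ell\ge2$. Put
$$
q=2^\ell,\qquad d=q/2,\qquad K=32\kappa L,\qquad n=K(9L)^4(22d)^5,\qquad \Delta=2\big(\lfloor\log_{9/8}K\rfloor+1\big).
$$
The graph has layers $1,\dots,L$, each with $n$ vertices. Consecutive layers are joined by $d$ perfect matchings, directed forward. Parallel edges are allowed. Fix a vertex $u_0$ in layer 1. Let $m(Z)$ count the edges with both ends in $Z$, with multiplicity.

**Lemma 1.** *The matchings can be chosen so that $m(B\cup\{u_0\})\le\frac54|B|$ for every vertex set $B$ with $|B|\le K$.*

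*Proof.* Choose the matchings independently and uniformly. Fix $B$ of size $b$, with $1\le b\le K$, and let $Z=B\cup\{u_0\}$, so that $|Z|\le2b$. Expose the at most $2bd$ edges with tail in $Z$ one at a time. Conditionally on the earlier ones, each lands in $Z$ with probability at most $2b/(n-2b)\le4b/n$. With $j=\lfloor5b/4\rfloor+1$,
$$
\Pr[m(Z)\ge j]\le\binom{2bd}{j}\Big(\frac{4b}n\Big)^j\le\Big(\frac{22db}{n}\Big)^{j}\le\Big(\frac{22db}{n}\Big)^{5b/4}.
$$
There are at most $(3Ln/b)^b$ choices of $B$. The probability that some set fails is therefore at most
$$
\sum_{b=1}^K\Big[3L(22d)^{5/4}(b/n)^{1/4}\Big]^b\le\sum_{b\ge1}3^{-b}<1.\qquad\square
$$

Fix such a graph, and let $\mathbb F$ be the field with $q$ elements. List its elements as $o_1,\dots,o_d,i_1,\dots,i_d$. An edge $e$ in the $j$th matching between two layers gets the *ports* $\operatorname{out}(e)=o_j$ at its tail and $\operatorname{in}(e)=i_j$ at its head. The edges at any vertex thus use distinct ports there.

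An *assignment* on a vertex set $Z$ gives an affine function $g_u:\mathbb F\to\mathbb F$ to each $u\in Z$. It is *consistent* if
$$
g_u(\operatorname{out}(e))=g_{u'}(\operatorname{in}(e))\quad\text{for every edge } e:u\to u'\text{ inside }Z. \tag{3}
$$
Define $\varphi(Z)=4|Z|-3m(Z)$. By Lemma 1,
$$
\varphi(Z)\ge|Z|/4\quad\text{whenever }|Z|\le K. \tag{4}
$$
Call $Z$ *closed* if $u_0\in Z$, $|Z|\le K$, and $\varphi(Z')\ge\varphi(Z)$ for all $Z'\supseteq Z$ with $|Z'|\le K$.

**Definition 2.** For an integer $t\ge0$, a pair $(Z,g)$ *has reserve $t$* if:

- $Z$ is closed, and $g$ is a consistent assignment on $Z$;
- $\varphi(Z)\le8\kappa L-4\kappa t$;
- $g_u=0$ for all $u\in Z$ in layers numbered $L-t\Delta$ or higher.

Reserve $t$ implies every smaller reserve. The set $\{u_0\}$ is closed, since Lemma 1 gives $\varphi(B\cup\{u_0\})\ge4+|B|/4$ when $u_0\notin B$ and $|B|\le K$. Hence, for any choice of $g_{u_0}$,
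$$
(\{u_0\},g)\text{ has reserve }t_0:=\lfloor(L-2)/\Delta\rfloor. \tag{5}
$$

**Lemma 2.** *Suppose $(Z,g)$ has reserve $t\ge1$, and let $U$ be a set of at most $\kappa$ vertices. Then there is a pair $(Z',g')$ with reserve $t-1$ such that $Z'\supseteq Z\cup U$ and $g'$ extends $g$.*

*Proof.* By (4), $|Z\cup U|\le4\varphi(Z)+\kappa\le K$. Let $Z'$ minimize $\varphi$ among the supersets of $Z\cup U$ of size at most $K$. Then $Z'$ is closed, and
$$
\varphi(Z')\le\varphi(Z\cup U)\le\varphi(Z)+4\kappa\le8\kappa L-4\kappa(t-1).
$$

To extend $g$, let $B_0=Z'\setminus Z$. Let $B_{j+1}$ consist of the vertices of $B_j$ that have at least three edges to $Z\cup B_j$, ignoring direction. Counting edge ends and using that $Z$ is closed,
$$
3|B_{j+1}|\le2\big(m(Z\cup B_j)-m(Z)\big)\le\tfrac83|B_j|.
$$
Hence $|B_j|\le(8/9)^jK$, and $B_{\Delta/2}$ is empty.

Now assign the vertices in $\Delta$ batches. For $j=\Delta/2-1,\dots,0$, take first the vertices of $B_j\setminus B_{j+1}$ in odd layers, and then those in even layers. No edge joins two vertices of one batch.

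When $u\in B_j\setminus B_{j+1}$ is reached, all assigned vertices lie in $Z\cup B_j$. So (3) prescribes $g'_u$ at no more than two ports, and these ports are distinct. Choose an affine function with the prescribed values, taking the zero function whenever possible. The resulting assignment is consistent.

A vertex receives a nonzero function only if it has a neighbor that received one earlier. Each batch therefore advances the last layer containing a nonzero function by at most one. So $g'$ vanishes in all layers numbered $L-(t-1)\Delta$ or higher. $\square$

## B Proof of the Label-Invariant Lower Bound

We first define the MDP. We then show that an assignment with reserve $t$ acts like a symmetry of it for $t$ rounds. Use Appendix A with
$$
\ell=\lceil\log_2(2H^2)\rceil,\qquad L=\lfloor H/\ell\rfloor,\qquad\kappa=k+2H.
$$
Then $H^2\le d<2H^2$. Identify $\mathbb F$ with $\{0,1\}^\ell$, so that addition is bitwise exclusive or. Introduce an entry edge $e_0$ with head $u_0$, no tail, and $\operatorname{in}(e_0)=i_1$. It plays no part in (3).

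### B.1 The MDP

The states are $(\star,w)$ and $(e,v,w)$, where $e$ is an edge, $v\in\mathbb F$, and $w$ is a bit string shorter than $\ell$. The initial state is $(\star,\varnothing)$.

If the head of $e$ lies in layer $L$, only $w=\varnothing$ is allowed. Such a state is absorbing, has one action, and has reward $1$ exactly when $v=0$. All other states have reward $0$ and two actions, which append a bit to $w$. When the string reaches length $\ell$, it is read as a field element, and the next state is determined as follows.

- From the $\star$ states, the process moves to $(e_0,w,\varnothing)$.
- From the states with edge $e$ and element $v$, the agent has specified the affine function $f(z)=v+w\,(z-\operatorname{in}(e))$. The environment draws one of the $d$ edges $e'$ leaving the head of $e$ uniformly. The process moves to $(e',f(\operatorname{out}(e')),\varnothing)$.

There are $O(Lndq^2)\le kH^C$ items. From the initial state, absorption occurs at time $L\ell\le H$. Thus $\eta(\pi)$ equals $\gamma^{L\ell}/(1-\gamma)$ times the probability of ending with $v=0$. Always appending $0$ succeeds with certainty, so $\eta^*=\gamma^{L\ell}/(1-\gamma)$.

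If $v\ne0$, then $f$ is a nonzero affine function and has at most one root. The next element is then zero with probability at most $1/d$. Let $D_\pi(s)$ be the probability that $\pi$ is at $s$ at time $\ell$. A union bound gives
$$
\frac{\eta(\pi)}{\eta^*}\le D_\pi(e_0,0,\varnothing)+\frac{L-1}{d}. \tag{6}
$$

### B.2 Partial Symmetries

Represent a nonabsorbing state-action pair by its state with the chosen bit appended, marked as a pair. The *anchor* of an item is the head of its edge, or $u_0$ for the $\star$ items.

An assignment $g$ on a set $Z\ni u_0$ defines a *shift* $x\mapsto gx$ of the items anchored in $Z$:

- For an item $(e,v,w)$ with anchor $u$, add $g_u(\operatorname{in}(e))$ to $v$, and add to $w$ the prefix of the slope of $g_u$ of the same length.
- For an item $(\star,w)$, add to $w$ the prefix of $g_{u_0}(\operatorname{in}(e_0))$ of the same length.

The shift permutes the items with each given anchor. It acts on tuples entry by entry.

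**Lemma 3.** *Suppose $(Z,g)$ has reserve $t$. Let $F$ be an array obtained from the inputs in at most $t$ computing rounds of arity $\kappa$. Then $F(gx)=F(x)$ for every tuple $x$ anchored in $Z$.*

*Proof.* We first check the inputs. The shift preserves equality, the type of an item, and the relation between a pair and its state. It fixes the initial state. It also fixes all items anchored in layer $L$, where $g$ vanishes, so it preserves rewards and absorbing transitions.

Transitions that only append a bit are preserved. So is the transition from $(\star,w)$ to $(e_0,w,\varnothing)$, since the same element is added on both sides.

Finally, consider a pair with anchor $u\in Z$ that completes a function $f$. Its shift completes $f+g_u$. Let $e':u\to u'$ be an edge with $u'\in Z$. By (3),
$$
v'=f(\operatorname{out}(e'))\iff v'+g_{u'}(\operatorname{in}(e'))=(f+g_u)(\operatorname{out}(e')).
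$$
So every transition probability between items anchored in $Z$ is preserved. This proves the case $t=0$.

Now let $t\ge1$, and let $F$ be given by (2) in terms of arrays available after $t-1$ rounds. Partition $X^i$ according to the tuple of anchors. For each part, apply Lemma 2 to its set of anchors, and fix one extension $(Z',g')$ with reserve $t-1$. The map $y\mapsto g'y$ permutes this part. Since $g'x=gx$, the induction hypothesis gives
$$
\operatorname{view}(x,y)=\operatorname{view}(gx,g'y).
$$
Together, these permutations form a bijection of $X^i$. So the multisets in (2) at $x$ and at $gx$ are equal. $\square$

### B.3 Proof of Theorem 1

Condition on the algorithm's auxiliary random numbers. Let $y^1,\dots,y^J$, with $J\le R$, denote the tuples drawn in its sampling rounds, and regard them as additional arguments of every array. The sampling indicators then become instances of the equality array. So the output policy and the conditional sampling probabilities $p_j(y^1,\dots,y^j)$ are arrays computed in $R$ rounds without sampling.

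One further round of arity $2\ell\le\kappa$ computes $D_{\hat\pi}(s)$ as a function of $(y^1,\dots,y^J,s)$, by summing over paths of length $\ell$. Multiply by $\prod_jp_j$, and sum out the tuples $y^j$, one per round. This computes the array $s\mapsto\mathbb E\,D_{\hat\pi}(s)$ in at most $2R+1$ computing rounds of arity $\kappa$.

We have $L=\Theta(H/\log H)$ and $\Delta=O(\log(kH))$. The assumed bound on $R$ therefore gives $2R+1\le t_0$ when $c$ is small enough.

For any $v\in\mathbb F$, take $Z=\{u_0\}$ and let $g_{u_0}$ be the constant function $v$. By (5) and Lemma 3,
$$
\mathbb E\,D_{\hat\pi}(e_0,0,\varnothing)=\mathbb E\,D_{\hat\pi}(e_0,v,\varnothing).
$$
These $q$ numbers sum to one, so each equals $1/q$. Now (6) gives
$$
\frac{\mathbb E\,\eta(\hat\pi)}{\eta^*}\le\frac1q+\frac{L-1}d\le\frac Ld\le\frac1H.\qquad\square
$$

Corollary 1 follows because each iteration takes $O(\log N)=O(\log H)$ rounds.

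### B.4 Proof of Corollary 2

Let $\nu$ be the least odd integer that is at least $8\ln(2H)/\delta$. Use the construction above with $H_0=\lfloor H/\nu\rfloor$ in place of $H$, but keep $\kappa=k+2H$. Replace each choice of a bit by the majority of $\nu$ successive binary votes, with the state recording the two vote counts. The horizon is at most $H$, and the number of items grows by a factor $O(\nu^2)=O(H^2)$.

Whenever a shift flips the bit being chosen, let it exchange the two counts and the two votes. It still preserves the inputs, so Lemma 3 holds. The argument of Section B.3, with paths of length $\ell\nu\le H$, gives $\mathbb E\,\eta(\hat\pi)\le\eta^*/H_0\le\eta^*/4$ for the stated number of rounds.

Consider the policy that votes $0$ with probability $1/2+\sqrt\delta/4$. Its divergence from the uniform policy is $-\frac12\ln(1-\delta/4)\le\delta$. By Hoeffding's inequality, each majority is $1$ with probability at most $e^{-\nu\delta/8}\le1/(2H)$. There are at most $H$ majorities, so this policy succeeds with probability at least $1/2$. $\square$

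## C Computing Policy Updates in Few Rounds

This section proves Proposition 1.

*Matrix operations.* We follow Csanky (1976). A matrix product takes one round. Doubling computes $M,M^2,\dots,M^N$ in $\lceil\log_2N\rceil$ rounds, and one more round gives their traces. The traces determine the characteristic polynomial.

By the Cayley–Hamilton theorem, the inverse of an invertible $M$ is a polynomial in $M$ of degree below $N$, with coefficients determined by those traces. For symmetric $M$, interpolation at the eigenvalues gives the same conclusion for any function of $M$. Each entry of such a polynomial is a function of the view. Pseudo-inverses follow from $M^+=(M^\top M)^+M^\top$.

*Evaluation and derivatives.* Let $P_\pi$ be the state transition matrix and $G=(I-\gamma P_\pi)^{-1}$. Then $V_\pi=Gr$ and $\rho_\pi^\top=\rho_0^\top G$, and $Q_\pi$ takes one more product. Differentiating the inverse repeatedly gives, for pairs $x_i=(s_i,a_i)$,
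$$
\frac{\partial^j\eta}{\partial\pi(x_1)\cdots\partial\pi(x_j)}
=\gamma^j\sum_\sigma\rho_\pi(s_{\sigma(1)})\Big[\prod_{i<j}(PG)(x_{\sigma(i)},s_{\sigma(i+1)})\Big](PV_\pi)(x_{\sigma(j)}),
$$
where $\sigma$ ranges over permutations of $\{1,\dots,j\}$. After a bounded number of products, every factor belongs to the view of $(x_1,\dots,x_j)$. One round then computes the derivatives of all orders.

*Updates.* One round collects, at each state, its own data and the multiset of the data of its pairs. A second collects the multiset of these records over all states. A pair's own data, its state's record and this global multiset determine the input of the rule up to a renaming that fixes the pair. Since the rule commutes with renaming, they determine its output at that pair. A third round computes it. $\square$

## D Proof of the Monotone Lower Bound

We turn a shallow circuit into a short protocol for finding a violated constraint, and then apply the following result.

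**Lifting theorem** (Bonet et al., 2000, extending Raz and McKenzie, 1999). *There is an absolute integer constant $a\ge1$ with the following property. Let $\Psi$ be an unsatisfiable CNF formula on $p$ variables, and let $M=p^a$. Alice holds pointers $x_1,\dots,x_p\in[M]$, and Bob holds tables $y_1,\dots,y_p\in\{0,1\}^M$. They seek a clause falsified by the assignment $z_j=y_j(x_j)$. In each round, each gives a real number to a referee, who announces whether Alice's is larger. If every decision tree that finds a falsified clause by querying $z$ has depth at least $D$, then every deterministic protocol whose announcements determine such a clause needs $\Omega(D\log M)$ rounds.*

Use Appendix A with $\kappa=1$, $\ell=\lceil\log_2(2H^2)\rceil$ and $L=\lfloor c_1H/\log^2H\rfloor$, where $c_1$ is a small constant.

**The formula.** Encode each function $g_u$ by $2\ell$ Boolean variables, so that $H\le p\le H^{O(1)}$. Impose three kinds of constraint:

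- $g_{u_0}\ne0$;
- equation (3) on every edge;
- $g_u=0$ for every $u$ in layer $L$.

Let $\Psi$ have one clause for each forbidden assignment to the variables of each constraint. A nonzero function is nonzero at some outgoing port, which forces a nonzero function in the next layer. So $\Psi$ is unsatisfiable.

An adversary can answer $t_0$ queries as follows. It starts from (5) with $g_{u_0}\equiv1$, and applies Lemma 2 to each queried vertex. Every constraint whose vertices have all been assigned is then satisfied. A correct decision tree can name a clause only after querying all its variables. Its depth therefore exceeds $t_0=\Omega(L/\log H)$. By the lifting theorem, every protocol needs $\Omega(L)$ rounds.

**The MDPs.** A *copy* of a vertex is a choice of one pointer in $[M]$ for each of its $2\ell$ variables. A *switch* is a state that moves to a designated successor when it is on, and to the trap when it is off. Consider the following process.

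1. The agent chooses a copy of $u_0$ and passes through a switch indexed by that copy.
2. At a copy of a vertex $u$ before layer $L$, the environment draws an outgoing edge $e:u\to u'$ uniformly. The agent chooses a copy of $u'$. It reaches that copy through a switch indexed by $e$ and the two copies.
3. At a copy in layer $L$, a switch indexed by that copy leads to the goal.

Each choice is made by a binary tree of depth $O(\ell\log M)=O(\log^2H)$. The horizon is thus at most $H$ if $c_1$ is small enough, and there are $2^{O(\log^2H)}$ states. Each switch corresponds to a constraint together with copies of its vertices.

Alice turns on exactly the switches whose copies agree with her pointers. Her MDP has value $1$.

Bob's tables give an affine function to every copy. He turns on exactly the switches whose copies satisfy their constraint. In his MDP, a successful trajectory starts at a nonzero function and ends at the zero function. From a nonzero function, at most one of the $d$ outgoing edges permits a move to the zero function. His value is therefore at most $L/d\le1/H$.

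**The protocol.** Each player evaluates the circuit on their own MDP. Alice's output is larger than Bob's. If her value is larger at some gate, monotonicity implies that it is larger at one of the two inputs of that gate, and one comparison identifies such an input. Descending in this way, the players reach a switch that is on for Alice and off for Bob.

The copies of this switch agree with Alice's pointers, so its constraint is violated by $z$. Bob announces the at most $4\ell$ bits involved, one per round, which identifies a falsified clause. Hence the depth of the circuit is at least $\Omega(L)-4\ell=\Omega(H/\log^2H)$. This proves Theorem 2. $\square$

## E Equivalence with General Depth Reduction

This section proves Proposition 2. Value iteration with $O(\log N)$ bits of precision solves the gap problem with polynomial size and depth $H\operatorname{polylog}N$. So the second statement implies the first.

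For the converse, we express the protocol of Goldwasser et al. (2015) as an MDP. Pad the given circuit into layers $0,\dots,D$ of $2^m$ gates each, with $1\le m=O(\log S)$ and the inputs in layer $0$. Take a field $\mathbb F$ of characteristic two with $10mD\le|\mathbb F|<20mD$.

Let $W_i:\mathbb F^m\to\mathbb F$ be the multilinear extension of the values in layer $i$, and let $\operatorname{eq}$ be the multilinear extension of equality. Suppose gate $h$ in layer $i$ has inputs $h',h''$ and computes the multilinear polynomial $G_h$ of their values. Then
$$
W_i(z)=\sum_{x,y\in\{0,1\}^m}f_{i,z}(x,y),
$$
where
$$
f_{i,z}(x,y)=\sum_h\operatorname{eq}(z,h)\operatorname{eq}(x,h')\operatorname{eq}(y,h'')\,G_h\big(W_{i-1}(x),W_{i-1}(y)\big).
$$
The polynomial $f_{i,z}$ has degree at most two in each variable.

A state records a claim, initially that the output gate has value $1$. A claim about $W_i(z)$ is processed in two stages.

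1. For each of the $2m$ summation variables in turn, the agent chooses a polynomial $\psi$ of degree at most two, with $\psi(0)+\psi(1)$ equal to the claimed sum. The environment sets the variable to a uniform $\xi\in\mathbb F$. The remaining sum is then claimed to equal $\psi(\xi)$.
2. The claim now concerns one value $f_{i,z}(x,y)$. The agent chooses $\psi$ of degree at most $m$ such that substituting $\psi(0),\psi(1)$ for $W_{i-1}(x),W_{i-1}(y)$ gives the claimed value. The environment draws $\xi$, and the new claim is $W_{i-1}(x+\xi(y-x))=\psi(\xi)$.

An inadmissible choice leads to the trap. A claim about $W_0$ leads to the goal if it is true, and to the trap otherwise.

If the circuit outputs $1$, choosing the true polynomials gives value $1$. When the current claim is false, any admissible polynomial differs from the true one. The next claim is then true with probability at most the degree bound divided by $|\mathbb F|$. So if the circuit outputs $0$, the value is at most $5mD/|\mathbb F|\le1/2$.

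Let the agent specify coefficients one bit at a time. A state holds $O(m)$ field elements and a counter, so $N=2^{O(\log^2S)}$ and $H=O(D\log^2S)$. Only the final transitions depend on the circuit's input. Each tests a fixed linear combination of the input bits, which takes depth $O(\log S)$. Composing these tests with the circuit from the first statement proves the second. $\square$
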